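# Smoothing-based Global Optimization of Point-Symmetric Functions with Roughly Convex Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a class of multimodal, possibly discontinuous functions on $\mathbb R^n$ whose global optimum can be approximated in polynomial time by Gaussian smoothing. The function must be symmetric about its unknown maximizer, and each level set must lie between a convex set and its dilation by a factor $\Lambda$. Starting within distance $R$ of the maximizer, our algorithm matches the value guaranteed within distance $r$ of it. It only compares function values. It needs $\tilde O(n^4\Lambda^2\log(R/r))$ evaluations in polynomial time, or $\tilde O(n^3\Lambda^2\log(R/r))$ if computation is unrestricted. The second bound is optimal up to logarithms for constant $\Lambda\ge3$: for large $n$ and $R/r\ge n$, every algorithm needs $\Omega(n^3\log(R/r))$ evaluations. Without the symmetry, exponentially many are needed.

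## 1. Introduction

Leordeanu and Hebert [13] proposed to maximize a score by moving through its Gaussian scale space, using weighted sample moments to update a mean and a scale. They proved that each exact update does not decrease the smoothed score. They also observed that the method beats MCMC and simulated annealing on a very irregular alignment problem. Their work leaves open when smoothing reaches the global optimum, and at what cost.

Later guarantees typically assume that the smoothed function is well behaved, for instance locally strongly concave at each scale with a slowly moving maximizer [6, 8]. Basins of attraction for image translation are analyzed in [12, 18], and sampling-based methods are studied as ascent on a smoothed landscape in [19]. Bounds polynomial in the dimension are known for convex [11], approximately convex [2] and star-convex [10] costs, but these classes admit no deep spurious optima. Partition methods [14] tolerate such optima, at a cost exponential in the dimension.

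We show that a symmetry common to matching scores, together with a coarse condition on level sets, makes global optimization tractable. The function may fluctuate by a large factor at every scale and in every direction. We also determine, up to logarithms, how many evaluations the problem requires when that factor is constant.

## 2. Motivation

### 2.1. Matching scores are symmetric

Suppose we align an image $I$ with a copy shifted by $x^*$. Let the similarity $s$ be symmetric in its arguments and unchanged when both are shifted. Overlap ratio, correlation and mutual information are examples. The score $f(x)=s(I(\cdot-x),I(\cdot-x^*))$ then satisfies
$$f(x^*+v)=s(I(\cdot-v),I)=s(I,I(\cdot+v))=f(x^*-v).$$
This holds for every image, however many local optima its texture creates.

### 2.2. Reading the optimum from scale space

Let $F(\mu,\sigma)$ be the smoothed indicator of a level set of $f$. By symmetry, $\nabla F(x^*,\sigma)=0$ at every scale. When $\sigma$ is large compared with our error,
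$$\nabla F(\mu,\sigma)\approx\nabla^2F(\mu,\sigma)\,(\mu-x^*).$$
This is a linear equation for $x^*$ whose coefficients can be estimated from samples.

The equation is useless if the Hessian vanishes. The heat equation $\partial_\sigma F=\sigma\Delta F$, which lies behind the extremum principle used in [13], rules this out. A roughly convex level set loses most of its Gaussian mass as $\sigma$ grows. The Laplacian, averaged over those scales, is therefore bounded away from zero. Since we solve an equation instead of climbing, the Hessian need not be definite.

## 3. Algorithm

Let $f:\mathbb R^n\to\mathbb R$ be Borel, with a global maximizer $x^*$, and write $f_s=\inf_{|v|\le s}f(x^*+v)$. For known $\Lambda\ge2$ and $R\ge2r>0$, the class $\mathcal F(\Lambda,R,r)$ consists of those $f$ with $|x^*|\le R$ that satisfy:

**(S)** $f(x^*+v)=f(x^*-v)$ for all $v$.

**(L)** For every $\tau<f_r$ there is a convex set $E=-E$ with
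$$E\subseteq\{v:f(x^*+v)>\tau\}\subseteq\{v:f(x^*+v)\ge\tau\}\subseteq\Lambda E.$$

The sets $E$ are unknown, may be arbitrarily elongated, and may change shape with $\tau$. If $f$ is continuous at $x^*$, then $f_r\to\max f$ as $r\to0$. The notation $\tilde O$ hides powers of $\log(n\Lambda\log(2R/r)/\delta)$.

**Theorem 1:** Let $f\in\mathcal F(\Lambda,R,r)$ and $0<\delta<1$. The algorithm below only compares values of $f$. With probability at least $1-\delta$ it returns $\hat x$ with $f(\hat x)\ge f_r$. It has two versions:

a) One uses $\tilde O(n^4\Lambda^2\log(R/r))$ evaluations and polynomially many real arithmetic operations.

b) The other uses $\tilde O(n^3\Lambda^2\log(R/r))$ evaluations, with unrestricted computation.

Condition (L) is needed only for $\tau\ge f_{R_1}$, where $R_1=4\sigma_0\sqrt n\,R=\tilde O(n)R$ and $\sigma_0$ is defined below.

**Theorem 2:** There are constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $R/r\ge n$. Suppose a randomized algorithm sees exact values and makes at most $T$ evaluations. Suppose also that, for every $f\in\mathcal F(3,R,r)$, it returns $\hat x$ with $f(\hat x)\ge f_r$ with probability at least $1/2$. Then $T\ge c\,n^3\log(R/r)$.

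For comparison, the exponent for Lipschitz convex functions is two [7, 11, 20]. The proofs are in Appendices A and B.

The parameters of the algorithm are
$$\ell=\log(10\Lambda),\quad \kappa=\frac1{4\ell(1+\log_2n)},\quad \eta_k=\frac{\kappa}{100\sqrt{nk}},\quad \rho=\frac r{20\Lambda\sqrt n}.$$
Version a uses $\sigma_0=\sqrt{3/\eta_n}$. Version b uses $\sigma_0=40q$, where $q=\lceil\log(1/\eta_n)\rceil$. In both, $\sigma_0\ge40$ and $\sigma_1=10\Lambda\sigma_0$.

The state is an ellipsoid $\{x:(x-\mu)^TP(x-\mu)\le1\}$ that contains $x^*$. Given a threshold $\tau$, let $b(u)$ be the indicator that $f(\mu+P^{-1/2}u)\ge\tau$. Put $J_\sigma=\sigma(\sigma^2I+\rho^2P)^{-1/2}$ and
$$F_\sigma(u)=\mathbb E\,b(u+\sigma J_\sigma^{-1}z),\qquad \Phi(u)=\mathbb E\,\sigma^2F_\sigma(u).$$
Here $z$ is standard Gaussian and $\log\sigma$ is uniform on $[\log\sigma_0,\log\sigma_1]$. In the original coordinates, $F_\sigma$ smooths with covariance $\sigma^2P^{-1}+\rho^2I$. The first two derivatives of $\Phi$ are weighted sample moments, as in [13]. Writing $b=b(\sigma J_\sigma^{-1}z)$,
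$$\nabla\Phi(0)=\mathbb E[\sigma bJ_\sigma z],\qquad M:=\nabla^2\Phi(0)=\mathbb E[bJ_\sigma(zz^T-I)J_\sigma].\tag{1}$$

1. Set $\mu=0$ and $P=I/R^2$.
2. Draw an odd number of samples from $N(\mu,\sigma_0^2P^{-1}+\rho^2I)$. Let $\hat x$ be a sample with the median value, and set $\tau=f(\hat x)$.
3. For $k=1,2,4,\dots\le n$, compute an estimate $\hat M$ of $M$ within $\eta_k$ in operator norm. Take the first $k$ for which the $k$-th largest singular value of $\hat M$ is at least $\kappa/(2k)$, and set $\eta=\eta_k$. If there is no such $k$, return $\hat x$.
4. Compute a vector $w$ as follows.
   - *Version a.* Estimate $-\nabla\Phi(0)$ within $\eta$, and call the estimate $w$.
   - *Version b.* Let $\eta'=\eta/(8q)$. Compute a function $\hat g$ within $\eta'$ of $\nabla\Phi$ on the ball of radius $4q+2$. Search for $\hat u$, with $|\hat u|\le1$, such that $|\hat g(y)+\hat g(2\hat u-y)|\le2\eta'$ for all $|y|\le4q$. Set $w=\hat M\hat u$.
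5. With $\theta=k/(4n)$, form
$$Q(x)=(1-2\theta)(x-\mu)^TP(x-\mu)+\theta\frac{|x|^2}{R^2}+\theta\frac{|\hat MP^{1/2}(x-\mu)-w|^2}{9\eta^2}.$$
Replace $\mu$ by the minimizer of $Q$ and $P$ by $\frac12\nabla^2Q$. Return to step 2.

Every estimate uses fresh samples, whose number is given in Appendix A. The search in version b makes no evaluations, but may take exponential time.

The closest earlier algorithm is that of Lee and Valiant [10] for star-convex functions. It also combines Gaussian blurring, derivatives in scale and an ellipsoid whose thin axes are protected, and we borrow that design. Their cuts come from monotonicity along rays, which fails here. Step 5 is the bounded-noise update of [4]. Smoothing has also been used to estimate the center of a symmetric density from its samples [5, 17], a form of access that we do not have.

Real scores are only approximately symmetric. The following variant, proved in Appendix C, uses values in addition to comparisons.

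**Theorem 3:** Let a Borel function $\bar f$ satisfy (S), with $|x^*|\le R$. Suppose that, for an unknown norm and some $p>0$, $A\ge1$,
$$\|v\|^p\le\bar f(x^*)-\bar f(x^*+v)\le A\|v\|^p.\tag{2}$$
Let $\Lambda\ge\max\{2,(4A)^{1/p}\}$, $\varepsilon>0$ and $0<r\le R/2$ be known, with $\bar f_r\ge\bar f(x^*)-\varepsilon/2$. We observe an arbitrary Borel $f$ with $\sup|f-\bar f|\le\zeta$. The bounds of Theorem 1 suffice to find $\hat x$ with $\bar f(\hat x)\ge\bar f(x^*)-\varepsilon$ with probability $1-\delta$, provided that $\zeta\le\varepsilon/\tilde O(n^{3/2}\Lambda)$ in version a, or $\zeta\le\varepsilon/\tilde O(n\Lambda)$ in version b.

## 4. Applications

### 4.1. Multimodal test functions

A function obeying (2) satisfies (L) with $\Lambda=\max\{2,(2A)^{1/p}\}$. At depth $G$ below the maximum, take $E=\{A\|v\|^p\le G/2\}$.

The Rastrigin cost $\sum_i\big(v_i^2+10-10\cos2\pi v_i\big)$ lies between $|v|^2$ and $(1+20\pi^2)|v|^2$, so $\Lambda=20$. The Griewank cost $|v|^2/4000+1-\prod_i\cos(v_i/\sqrt i)$ has $\Lambda=64$.

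Theorem 1 therefore minimizes both to accuracy $\varepsilon$ in time polynomial in $n$ and $\log(R/\varepsilon)$. This remains true after an unknown shift and an unknown invertible linear map, whose norm enters only logarithmically. It also remains true after multiplication by any even Borel function with values in $[1,100]$.

### 4.2. Alignment

Let $g(v)=f(x^*)-f(x^*+v)$ be even, with $\sqrt g$ subadditive. This covers positive-definite scores, squared differences and the overlap ratio under translation. It is preserved under sums and linear maps, so it also covers the joint alignment of many images.

Assume that the cost has no long plateaus: for some $K\ge2$,
$$g(tv)\le g(v)/2\quad\text{whenever }0\le t\le1/K\text{ and }g(v)\le f(x^*)-f_{R_1}.$$
Let $j=\lfloor2\log_2(n+1)\rfloor+1$ and $\Lambda=K^j$. For $0<G\le f(x^*)-f_{R_1}$, take $E=\Lambda^{-1}\operatorname{conv}\{g\le G\}$. By Carathéodory's theorem, each point of $E$ is a sum of $n+1$ vectors of cost at most $2^{-j}G$. Its cost is thus at most $(n+1)^22^{-j}G<G$.

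Hence (L) holds at the required levels with $\Lambda\le K(n+1)^{2\log_2K}$. For fixed $K$, the alignment problem is solved in polynomial time.

### 4.3. Without symmetry

A standard hiding argument, as in [16], shows that (L) alone is not enough. Take $x^*$ uniform on the unit sphere, $R=1$ and $r=1/2$. Define
$$-f(x)=\begin{cases}|x|^2+1&\text{if }|x\cdot x^*|\le|x|/4,\\ |x-x^*|^2&\text{otherwise.}\end{cases}$$
Then $-f$ lies between $\frac45|x-x^*|^2$ and $\frac43|x-x^*|^2$. So (L) holds with $\Lambda=2$, and $f_r\ge-1/3$.

In the first region the answers do not depend on $x^*$, and $f\le-1$. Any fixed point lies outside that region with probability at most $2e^{-n/32}$. An algorithm with $T$ evaluations therefore succeeds with probability at most $2(T+1)e^{-n/32}$.

## 5. Conclusions

For point-symmetric functions with roughly convex level sets, scale space locates the global optimum in polynomial time. For constant $\Lambda\ge3$, the number of evaluations required is cubic in the dimension, up to logarithms.

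Our algorithm modifies that of [13], and we make no claim about the original isotropic iteration. Projected 3D rotations, as in their first experiment, need not satisfy (S). We do not know whether the cubic bound can be reached in polynomial time, or what the exact dependence on $\Lambda$ is.

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

[2] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In *COLT*, 2015.

[3] A. Dembo, T. Cover, and J. Thomas. Information theoretic inequalities. *IEEE Trans. Information Theory*, 1991.

[4] E. Fogel and Y. F. Huang. On the value of information in system identification: Bounded noise case. *Automatica*, 1982.

[5] S. Gupta, J. C. H. Lee, and E. Price. Finite-sample symmetric mean estimation with Fisher information rate. In *COLT*, 2023.

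[6] E. Hazan, K. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. In *ICML*, 2016.

[7] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335, 2026.

[8] F. Kruse, V. Debarnot, V. Kishore, and I. Dokmanić. Fast volume alignment by frequency-marched Newton method. arXiv:2603.15285, 2026.

[9] R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *Annals of Probability*, 1999.

[10] J. C. H. Lee and P. Valiant. Optimizing star-convex functions. In *FOCS*, 2016.

[11] Y. T. Lee, A. Sidford, and S. Vempala. Efficient convex optimization with membership oracles. In *COLT*, 2018.

[12] M. Lefébure and L. Cohen. Image registration, optical flow and local rigidity. *J. Mathematical Imaging and Vision*, 2001.

[13] M. Leordeanu and M. Hebert. Smoothing-based optimization. In *CVPR*, 2008.

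[14] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *NIPS*, 2011.

[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NIPS*, 2015.

[17] C. Stone. Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, 1975.

[18] E. Vural and P. Frossard. Analysis of descent-based image registration. *SIAM J. Imaging Sciences*, 2013.

[19] Z. Yi, C. Pan, G. Shi, and G. Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520, 2026.

[20] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

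## 6. Appendix

### 6.1. Appendix A: Proof of Theorem 1

Let $\bar p=R^{-2}+\sigma_1^2/(\rho\eta_n)^2$ and $a=P^{1/2}(x^*-\mu)$. We show by induction on the rounds that, as long as all estimates are accurate,
$$|a|\le1,\qquad I/(2R^2)\preceq P\preceq\bar pI.\tag{3}$$
This holds initially. Fix a round in which it holds. By (S), the functions $b$, $F_\sigma$ and $\Phi$ are even about $a$.

**Derivatives.** Differentiating the Gaussian density gives $D^jF_\sigma(u)[v_1,\dots,v_j]$ as the expectation of $b$ times the Wick product of the variables $z\cdot J_\sigma v_i/\sigma$. That product has $L^2$ norm at most $\sqrt{j!}\prod_i|J_\sigma v_i|/\sigma$. The matrices $J_\sigma$ commute, increase with $\sigma$, and are at most $I$. Therefore
$$\|D^j\Phi(u)\|\le\sqrt{j!}\,\sigma_0^{2-j}\quad(j\ge2),\qquad |Mv|\le\sqrt2\,|J_{\sigma_1}v|.\tag{4}$$
The smoothing covariance in the $u$ coordinates is $\sigma^2I+\rho^2P$, so $\partial_\sigma F_\sigma=\sigma\Delta F_\sigma$. Integrating in $\sigma$,
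$$\operatorname{tr}M=\big(F_{\sigma_1}(0)-F_{\sigma_0}(0)\big)/\ell.\tag{5}$$

**Sample sizes.** We allow each estimate a conditional failure probability $\delta'$, chosen at the end.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\log(1/\delta'))$ samples in step 2 ensure that, under its Gaussian,
$$\Pr(f\ge\tau)\ge0.45,\qquad\Pr(f\le\tau)\ge0.45.\tag{6}$$

For unit $v$, the variable $v^TbJ_\sigma(zz^T-I)J_\sigma v$ has bounded subexponential norm. The variable $\sigma b\,v^TJ_\sigma z$ has subgaussian norm $O(\sigma_1)$. Apply Bernstein's inequality on a $1/4$-net of the sphere. The sample averages in (1) then estimate $M$ within $\eta$ from $O((n+\log(1/\delta'))/\eta^2)$ samples. They estimate $\nabla\Phi(0)$ within $\eta$ from $\sigma_1^2$ times as many.

In version b, let $|u|\le4q+2$ and $y=J_\sigma u/\sigma$, so that $|y|\le1$. Changing the mean of the Gaussian gives
$$\nabla\Phi(u)=\mathbb E\big[\sigma\,b(\sigma J_\sigma^{-1}z)\,J_\sigma(z-y)\,e^{y\cdot z-|y|^2/2}\big].$$
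Each unit projection of the integrand has second moment at most $2e\sigma_1^2$. One set of samples thus serves for all $u$.

Take an $(\eta'/4)$-net of points $u$ and a $1/2$-net of directions $v$. The median of means [15] estimates all the numbers $v\cdot\nabla\Phi(u)$ within $\eta'/8$ from
$$O\big(\sigma_1^2(n\log(q/\eta')+\log(1/\delta'))/\eta'^2\big)$$
samples. At each net point, let $\hat g(u)$ be a vector that agrees with these estimates within $\eta'/8$. It is within $\eta'/2$ of $\nabla\Phi(u)$. Extend $\hat g$ using the nearest net point. By (4), $\nabla\Phi$ is $\sqrt2$-Lipschitz, so the error is at most $\eta'$ throughout the ball.

**Lemma 1:** Let $E=-E$ be convex. Suppose that $f>\tau$ on $x^*+E$, that $\Lambda E$ contains the ball of radius $r$, and that $b$ vanishes at points corresponding to $x\notin x^*+\Lambda E$. Then $F_{\sigma_0}(0)-F_{\sigma_1}(0)\ge0.29$.

*Proof.* By (6), $F_{\sigma_0}(0)\ge0.45$.

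Moving the center of the Gaussian of step 2 from $\mu$ to $x^*$ changes probabilities by at most $|a|/(\sigma_0\sqrt{2\pi})\le0.01$. By (6), the vector $\sigma_0P^{-1/2}z+\rho z'$, with $z,z'$ independent standard Gaussians, lies outside $E$ with probability at least $0.44$.

The set $E$ contains the ball of radius $r/\Lambda$. Thus $\rho z'\notin E/2$ implies $|z'|>10\sqrt n$, which has probability at most $0.01$. It follows that
$$K=\{z:\sigma_0P^{-1/2}z\in E/2\}$$
has Gaussian measure $\gamma(K)\le0.57$. This is less than the measure of the strip $\{|z_1|\le1\}$.

The S-inequality [9] states that if a symmetric convex set $K$ and a symmetric strip $S$ have equal Gaussian measure, then $\gamma(tK)\le\gamma(tS)$ for $0\le t\le1$. Hence $\gamma(K/5)\le\Pr(|z_1|\le1/5)\le0.16$.

Finally, translating a symmetric convex set cannot increase its Gaussian measure [1]. Conditioning on $z'$,
$$F_{\sigma_1}(0)\le\Pr(\sigma_1P^{-1/2}z\in\Lambda E)=\gamma(K/5)\le0.16.\qquad\square$$

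**The returned point is good.** By (3), a sample $x$ of step 2 has $\mathbb E|x-x^*|^2\le4n\sigma_0^2R^2$. It lies farther than $R_1$ from $x^*$ with probability at most $1/4$. So (6) implies $\tau\ge f_{R_1}$.

Suppose that $\tau<f_r$. Then (L) provides a set $E$ as in Lemma 1. By (5), the singular values $s_1\ge\dots\ge s_n$ of $M$ have sum at least $1/(4\ell)$. This sum is at most $\sum_kks_k$ over the dyadic $k\le n$, so one such $k$ has $s_k\ge\kappa/k$. Since $\eta_k\le\kappa/(100k)$, step 3 accepts this $k$ or an earlier one.

The algorithm can therefore return $\hat x$ only when $f(\hat x)=\tau\ge f_r$.

**Lemma 2:** In both versions, $|\hat Ma-w|\le3\eta$.

*Proof for version a.* Evenness gives $\nabla\Phi(a)=0$ and $D^3\Phi(a)=0$. By (4), $\|D^3\Phi\|\le\sqrt{24}/\sigma_0^2$ on the segment from $0$ to $a$. Taylor's formula gives
$$|\nabla\Phi(0)+Ma|\le\sqrt{24}/(2\sigma_0^2)\le\eta.$$
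The two estimation errors add at most $2\eta$.

*Proof for version b.* The choice $\hat u=a$ passes the test, so the search succeeds. Let $\hat u$ be any point that passes, and put $h=a-\hat u$. Then $|h|\le2$.

Evenness gives $\nabla\Phi(y+2h)=-\nabla\Phi(2\hat u-y)$. The test therefore implies
$$|\nabla\Phi(y+2h)-\nabla\Phi(y)|\le4\eta'\qquad(|y|\le4q).\tag{7}$$
So $\nabla\Phi$ is nearly periodic along $h$. We show that so smooth a function must then be nearly constant along $h$.

For unit $v$, let $\varphi(t)=v\cdot\nabla\Phi(2th)$. By (7), $|\varphi(j)-\varphi(-j)|\le8j\eta'$ for $1\le j\le q$. Differentiating the Lagrange interpolant at the nodes $-q,\dots,q$ gives
$$\varphi'(0)=\sum_{j=1}^qc_j\big(\varphi(j)-\varphi(-j)\big)\pm\frac{(q!)^2}{(2q+1)!}\varphi^{(2q+1)}(t_*)$$
for some $t_*$, where
$$|c_j|=\frac{(q!)^2}{j\,(q-j)!\,(q+j)!}\le\frac1j.$$
The sum is at most $8q\eta'=\eta$ in absolute value. By (4) and $\sigma_0=40q$, the remainder is at most
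$$\sqrt{(2q+2)!}\;\sigma_0^{-2q}\,4^{2q+1}\le16q\,25^{-q}\le e^{-q}\le\eta.$$
Since $\varphi'(0)=2v^TMh$, we obtain $|Mh|\le\eta$. Hence $|\hat Ma-w|=|\hat Mh|\le3\eta$. $\square$

**The invariants persist.** Let $\mu',P'$ be the new state. By Lemma 2, $Q(x^*)\le1$. Also
$$Q(x)=(x-\mu')^TP'(x-\mu')+Q(\mu'),\qquad Q(\mu')\ge0,$$
so the new ellipsoid contains $x^*$. The new matrix is
$$P'=(1-2\theta)P+\frac{\theta}{R^2}I+\frac{\theta}{9\eta^2}P^{1/2}\hat M^2P^{1/2}.\tag{8}$$
Its first two terms give $P'\succeq I/(2R^2)$.

For the upper bound, (4) gives $\hat M^2\preceq4J_{\sigma_1}^2+2\eta^2I$. Moreover $P^{1/2}J_{\sigma_1}^2P^{1/2}\preceq(\sigma_1/\rho)^2I$. Substituting in (8), we get $P'\preceq(1-\theta)P+\theta\bar pI\preceq\bar pI$. This proves (3).

**Counting evaluations.** By (8),
$$P^{-1/2}P'P^{-1/2}\succeq(1-2\theta)I+\theta\hat M^2/(9\eta^2).$$
By step 3, the right side has $k$ eigenvalues of size at least
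$$\frac k{4n}\cdot\frac{\kappa^2}{4k^2}\cdot\frac{10^4nk}{9\kappa^2}>69.$$
The others are at least $1-2\theta\ge e^{-4\theta}$. So $\log\det P$ increases by at least $k\log69-k\ge k$.

By (3), the accepted values of $k$ sum to at most
$$N=n\log(R^2\bar p)=O\big(n\log(n\Lambda R/r)\big).$$
We abort if their sum exceeds $N$ or a search fails. Neither happens while the estimates are accurate. There are $O(N\log(2n))$ estimates, so $\delta'=c\delta/(N\log(2n))$ suffices for a small constant $c$.

A round that accepts $k$ costs $\tilde O(\sigma_1^2n/\eta_k^2)=\tilde O(\sigma_0^2\Lambda^2n^2k)$ evaluations. The last round costs $\tilde O(n^3)$. The total is $\tilde O(\sigma_0^2\Lambda^2n^3\log(R/r))$.

Now $\sigma_0^2=\tilde O(n)$ in version a and $\sigma_0^2=\tilde O(1)$ in version b. Version a needs only sampling, averaging and linear algebra. $\square$

### 6.2. Appendix B: Proof of Theorem 2

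The hard functions are ill-conditioned quadratics carrying a symmetric random texture. We bound the growth of a posterior Fisher information matrix, in the spirit of the van Trees inequality. Constants $C$ below are absolute.

**The instances.** Rescale so that $R=7$. Let $d=\lfloor n/2\rfloor$ and write $x=(u,v)\in\mathbb R^d\times\mathbb R^d$. If $n$ is odd, the extra coordinate is ignored in the quadratic forms below.

Define $\varepsilon$ by $r=\varepsilon\sqrt{10/d}$, and let $L=d/\varepsilon$. Since $R/r\ge n$, we have $\log(1/\varepsilon)\ge\frac13\log(R/r)$ for large $n$.

Let $A\in\mathbb R^{d\times d}$ and $u^*\in\mathbb R^d$ have independent $N(0,1/d)$ entries. Put $x^*=(u^*,Au^*)$ and $e=v-Au$, and define
$$f(x)=-L|e|^2-|u|^2+2u\cdot u^*+\tfrac12(L|e|^2+\varepsilon)\,\xi(x-x^*)\tag{9}$$
for $x\ne x^*$, with $f(x^*)=|u^*|^2+\varepsilon$.

To define $\xi$, intersect a fine cubic grid with the set of lexicographically positive vectors. Give each cell an independent value with density proportional to $\exp(-1/(1-\xi^2))$ on $(-1,1)$. Extend $\xi$ evenly. Then (S) holds, and $x^*$ is the global maximizer.

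Let $W=L|e|^2+|u-u^*|^2$, a quadratic form in $x-x^*$. For $x\ne x^*$,
$$(W-\varepsilon)/2\le|u^*|^2-f(x)\le(3W+\varepsilon)/2.\tag{10}$$
For large $d$, with probability at least $0.9$ we have $\|A\|\le3$ and $|u^*|\le2$. On this event $|x^*|\le7$, and the maximum of $W$ within distance $r$ of $x^*$ lies in $[10\varepsilon,110\varepsilon]$. Hence
$$4.5\,\varepsilon\le|u^*|^2-f_r\le166\,\varepsilon.$$
For $\tau<f_r$, put $G=|u^*|^2-\tau$. By (10), the set $E=\{W\le G/2\}$ satisfies (L) with $\Lambda=3$. So $f\in\mathcal F(3,R,r)$ on this event. Also by (10), a successful output $(\hat u,\hat v)$ has
$$|\hat u-u^*|^2\le333\,\varepsilon.\tag{11}$$

**Reduction to independent noise.** We may assume that the algorithm never repeats a query. Consider the ideal experiment in which every query receives (9) with a fresh independent $\xi$.

In that experiment the posterior of $u^*$ always has a density. So almost surely no queries $x_i,x_j$ satisfy $x_i+x_j=2x^*$, even for $i=j$. For a sufficiently fine grid, depending on the algorithm, all queries then use different cell variables with probability at least $0.95$. The real and ideal experiments can be coupled to agree on that event.

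Thus (11) holds in the ideal experiment with probability at least $0.9/2-0.05=0.4$. Fixing the algorithm's random seed, we may assume that it is deterministic.

**The potential.** Let $\pi_t$ be the posterior density of $(A,u^*)$ after $t$ queries, and let $A_j$ be the $j$-th row of $A$. Define the $d\times d$ matrices
$$U_t=\frac1d\sum_{j=1}^d\mathbb E_{\pi_t}\big[(\nabla_{A_j}\log\pi_t)(\nabla_{A_j}\log\pi_t)^T\big],$$
$$V_t=\mathbb E_{\pi_t}\big[(\nabla_{u^*}\log\pi_t)(\nabla_{u^*}\log\pi_t)^T\big],$$
and let $Z_t=U_t+V_t$. These matrices are positive definite, and $Z_0=2dI$.

Let $(u,v)$ be the next query. Its answer belongs to a location-scale family whose base density has finite Fisher information for both parameters. Differentiating the location and scale in (9), the Fisher information of the answer is at most
$$\frac{CL^2e_j^2}{(L|e|^2+\varepsilon)^2}\,uu^T\ \text{ for }A_j,\qquad \frac{C}{(L|e|^2+\varepsilon)^2}\,uu^T\ \text{ for }u^*.$$
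The first expression, summed over $j$, is at most $C|e|^{-2}uu^T$. The second is at most $Cd^{-1}|e|^{-2}uu^T$, because $L\varepsilon=d$.

The score of the new posterior is the old score plus the score of the answer. The latter has mean zero given $(A,u^*)$, so the cross terms vanish. Therefore
$$\mathbb E[Z_{t+1}\mid\text{past}]\preceq Z_t+\frac Cd\,\mathbb E_{\pi_t}\big[|e|^{-2}\big]\,uu^T.\tag{12}$$
If $u=0$, there is no increment.

For $u\ne0$, we use Hardy's inequality in dimension $d\ge3$:
$$\int\frac{\phi(s)^2}{|s-s_0|^2}\,ds\le\frac4{(d-2)^2}\int|\nabla\phi|^2\,ds.$$
Set $h=Z_t^{-1}u/(u^TZ_t^{-1}u)$, so that $h\cdot u=1$. Replacing $A$ by $A+sh^T$, with $s\in\mathbb R^d$, changes $e$ to $e-s$. Apply Hardy's inequality to $\sqrt{\pi_t}$ on each such affine subspace, and integrate over the remaining variables. This gives
$$\mathbb E_{\pi_t}|e|^{-2}\le\frac{d\,h^TU_th}{(d-2)^2}\le\frac d{(d-2)^2\,u^TZ_t^{-1}u}.\tag{13}$$

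By (12), (13) and concavity of $\log\det$,
$$\mathbb E[\log\det Z_{t+1}\mid\text{past}]\le\log\det Z_t+C/d^2.$$
The negative parts of these variables are integrable, by the Cramér–Rao inequality and $\mathbb E|u^*|^2=1$. Summing over $t$ and using $V_T\preceq Z_T$,
$$\mathbb E\log\det V_T\le d\log(2d)+CT/d^2.\tag{14}$$

**Conclusion.** Stam's inequality [3], after a linear change of variables, states that a density on $\mathbb R^d$ with Fisher matrix $V$ has entropy at least $\frac12\log((2\pi e)^d/\det V)$. Here and below $e$ is Euler's number. The marginal posterior of $u^*$ has Fisher matrix at most $V_T$. By (14), the mutual information $\mathcal I$ between $u^*$ and the transcript satisfies
$$\mathcal I\le\tfrac d2\log2+CT/d^2.$$

The prior gives every ball of radius $\sqrt{333\varepsilon}$ mass at most $(333e\varepsilon)^{d/2}$. Fano's inequality, applied to (11), gives
$$0.4\cdot\frac d2\log\frac1{333e\varepsilon}\le\mathcal I+\log2.$$
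For large $n$, these two inequalities imply $T\ge c\,n^3\log(R/r)$. $\square$

### 6.3. Appendix C: Proof of Theorem 3

Let $\Delta=\varepsilon/10$. Replace the indicator weight by the ramp
$$b=\min\{1,\max\{0,\,1+(f-\tau)/\Delta\}\}.$$
Let $\bar b$ be the same function of $\bar f$, and let $\bar\Phi$ be built from $\bar b$. Then $\bar b$ is even about $a$, and $|b-\bar b|\le\zeta/\Delta$. By the derivative formulas of Appendix A,
$$|\nabla\Phi-\nabla\bar\Phi|\le\sigma_1\zeta/\Delta,\qquad\|\nabla^2\Phi-\nabla^2\bar\Phi\|\le\sqrt2\,\zeta/\Delta.$$
We require $\zeta\le\Delta\eta_n/(16q\sigma_1)$, which is the tolerance stated in the theorem.

Halve all sampling errors in steps 3 and 4. The estimates then have the required accuracy for $\bar\Phi$. Lemma 2, the invariants and the count used only that the weight is even and takes values in $[0,1]$. They therefore apply to $\bar\Phi$.

It remains to check the returned point. Let $G=\bar f(x^*)-\tau$, and suppose that $G>\varepsilon/2$. Put $E=\{A\|v\|^p\le G/2\}$. The hypotheses of Lemma 1 hold:

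- On $x^*+E$ we have $f\ge\bar f(x^*)-G/2-\zeta>\tau$.
- If $b>0$ at $x^*+v$, then $\|v\|^p\le G+\Delta+\zeta\le2G$, so $v\in\Lambda E$.
- If $|v|\le r$, then $\|v\|^p\le\varepsilon/2<G$, so $v\in\Lambda E$.

Since $b$ dominates the indicator of $\{f\ge\tau\}$, the proof of Lemma 1 gives a drop of $0.29$. For $\bar b$ the drop is at least $0.29-2\zeta/\Delta\ge1/4$. By (5), step 3 accepts some $k$.

The algorithm thus returns only when $G\le\varepsilon/2$. In that case $\bar f(\hat x)\ge\tau-\zeta\ge\bar f(x^*)-\varepsilon$. $\square$
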